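# Auditing Desirable Effort in Strategic Classification: Identifiability and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In causal strategic classification, a principal wants agents to spend their effort on desirable features. She sees how features move, but effort stays hidden, because changes propagate along a causal graph. We ask *whether a principal who does not know the graph can tell how desirable an agent's effort was*. We work in the model of Efthymiou, Podimata, Sen and Ziani, with $\ell_p$ costs and agents who must pass the classifier with high probability. A single classifier is deployed. Costs, beliefs and risk tolerances are private, and the agents may be wrong about the graph themselves.

For cautious agents with smoothly distributed beliefs, we show that the graph, and with it every agent's effort, is identifiable if and only if $p$ is not an even integer. For even $p$, every graph explains the data. For $1<p<2$, we determine the minimax error for learning a graph with $d$ features and in-degree $s$ from $n$ agents. Up to dimension-free constants, it is $(s\log(3d/s)/n)^{1/(p-1)}$, which decays faster than $1/n$. On bounded-degree graphs, $\Theta(\varepsilon^{-(p-1)}\log d)$ agents are therefore necessary and sufficient to audit desirability to accuracy $\varepsilon$, and the audit runs in polynomial time.

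## 1 Introduction

A patient who was flagged for cardiovascular risk returns with a slightly better diet and much lower cholesterol. Perhaps diet has a strong effect on cholesterol, and all of the patient's effort went into lifestyle. Or perhaps the effect is weak, and the patient mostly took medication. The two explanations leave the same medical record. Lenders and admissions committees face the same difficulty when they ask how an applicant's file came to improve.

Efthymiou, Podimata, Sen and Ziani [5] formalize the principal's preference between such explanations. They call an effort profile $\beta$-*desirable* when at least a $\beta$ fraction of its magnitude falls on features the principal favors, and they study which classifiers induce such profiles. Their conditions depend on the causal graph, which their case study takes from a survey of experts. Without the graph, it is unclear whether the principal can even check, after the fact, that her incentives worked.

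We show that the agents' disagreement about the classifier can supply the missing information. Suppose costs are measured in the $\ell_{3/2}$ norm. A risk-neutral agent's effort on a feature then scales as the *square* of the importance she assigns to it. If beliefs vary smoothly, about a $\sqrt\varepsilon$ fraction of agents exert less than $\varepsilon$ effort on that feature. For these agents, the feature changes almost exactly by what it inherits from its parents. The observed changes therefore bunch near $d$ hyperplanes, which are the structural equations of the graph. We determine when this signal survives risk aversion and private costs, and how informative it is.

**Summary of Contributions.**

*The auditing problem:* In Section 2, we define the task of recovering desirability from the responses to one classifier, with no knowledge of the graph's topology or weights.

*Infinite samples:* In Section 3, we characterize identifiability for every $p\ge1$. With risk-neutral agents, only $p=2$ fails. With cautious agents, the exponents that fail are exactly $2,4,6,\dots$ In those cases, the same data are consistent with almost all effort being desirable and with almost none of it being desirable.

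*Finite samples:* In Section 4, we give an estimator for $1<p<2$ and a matching lower bound. The main technical step is a dimension-free estimate of how often best responses fall near a given hyperplane. It holds although best responses have no closed form and their coordinates can be strongly dependent.

**Related Work:** Strategic classification was formalized by Hardt et al. [7], and Kleinberg and Raghavan [10] asked how to steer hidden effort. Miller et al. [12] showed that incentivizing improvement requires causal knowledge. Several papers obtain such knowledge by varying the deployed rule [2, 8, 16]. Ebrahimi and Franceschetti [4] study costly audits as a deterrent, whereas our audit uses only recorded features.

The closest work in strategic learning is that of Yan, Gupta and Lipton [18]. They recover possibly nonlinear graphs using $d$ designed deployments, or up to $d(d-1)/2$ for general costs. They assume a known skeleton, no hidden confounders, and agents who know the graph. We need none of these assumptions and have no control over the classifier. In exchange, we use linear effects, dispersed beliefs, and each agent's features before and after responding.

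Statistically, we unmix a linear model with dependent sources. Shimizu et al. [17] identify linear acyclic models from *independent* non-Gaussian noise, and our Lemma 3 is their permutation argument. Sparse component analysis uses hyperplanes that contain data exactly [6]. Barin-Pacela et al. [1] replace independence by assumed axis-aligned discontinuities of a density. We use the same principle, but our singularities are produced by optimizing behavior, in the spirit of bunching methods in public finance [15]. Even exponents are also the exceptions in Rudin's equimeasurability theorem [14], again because $|t|^p$ is then smooth.

Finally, Ibragimov and Has'minskii [9] showed that a known univariate density with a singularity $|t|^{p-2}$ can be located at rate $n^{-1/(p-1)}$. We obtain this exponent with the optimal dependence on dimension and with an unknown population. Our estimator uses the multiscale testing idea of Le Cam [11] and Birgé [3].

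## 2 Model

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1_f$ for the $f$-th coordinate vector, and $\circ$ for the coordinatewise product. We set $t^{\langle r\rangle}=\operatorname{sign}(t)|t|^r$, applied coordinatewise to vectors.

### 2.1 Agent Model: Costs and Beliefs

**Causal graph.** There are $d\ge2$ features, split into nonempty sets $\mathcal D$ (desirable) and $\mathcal U$ (undesirable). They form a weighted directed acyclic graph, where $A_{if}$ is the weight of the edge $i\to f$. The contribution matrix is $\mathbb C=(I-A)^{-1}$, and effort $e\in\mathbb R^d$ changes the features by $\Delta x=\mathbb C^\top e$. Equivalently,

$$e_f=(b^f)^\top\Delta x,\qquad\text{where } b^f=\mathbf 1_f-A_{\cdot f}.$$

The hyperplane $H_f=(b^f)^\perp$ consists of the changes that involve no effort on $f$.

**Best response.** An agent has weights $c_f>0$ and pays $\mathsf{Cost}(e)=P(e)^{1/p}$, where $P(e)=\sum_f c_f|e_f|^p$ and $1\le p<\infty$. Her score falls short of the threshold by $\alpha>0$. She believes that $\mathbb Ch\sim\mathcal N(z,\Sigma)$, where $h$ is the classifier, and she wants to pass with probability at least $1-\delta\ge 1/2$. As in [5], she solves

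$$\min_e\ \mathsf{Cost}(e)\quad\text{s.t.}\quad z^\top e-R(e)\ge\alpha, \tag{1}$$

where $R(e)=\|Te\|$ and $T=-\Phi^{-1}(\delta)\Sigma^{1/2}$. This program is exact whenever she has a Gaussian prior over the classifier and plans with some fixed graph. That graph need not be the true one.

We call the agent *cautious* if $T$ is positive definite, and *neutral* if $T=0$. Since $R$ is the support function of $K=\{Tv:\|v\|\le1\}$, program (1) is feasible exactly when $z\notin K$. In that case we say the agent *responds*. Otherwise she exerts no effort.

### 2.2 Auditing Desirability

The principal sees each rejected agent's features before and after the response, so she knows $\alpha$ and $\Delta x$. She does not know $A$ or any agent's $(c,T,z)$. Best responses scale linearly with $\alpha$, so we work with

$$X=\Delta x/\alpha .$$

We assume nothing about the distribution of the initial features.

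**Definition 1 (Audit).** The desirability of a change $x\neq0$ is $\beta_A(x)=\|e_{\mathcal D}\|/\|e\|$, where $e=(I-A)^\top x$. An *audit* is a function $\hat\beta$ computed from the data. Its *error* is $\sup_{x\ne0}|\hat\beta(x)-\beta_A(x)|$.

An agent's effort is $\beta$-desirable in the sense of [5] exactly when $\beta_A(X)\ge\beta$. An audit with small error is accurate for all agents at once, including those who face future classifiers.

## 3 The Infinite-Sample Setting

Suppose first that the principal knows the law of $X$. We only require beliefs to be smoothly distributed.

**Definition 2 (Smooth population).** Each agent draws a type $\vartheta$ from an arbitrary distribution on a compact metric space, and $(c,T)$ is a continuous function of $\vartheta$. Given $\vartheta$, the belief $z$ has a positive density $\rho_\vartheta$ on $\mathbb R^d\setminus K$. This density and all its derivatives in $z$ are jointly continuous in $(\vartheta,z)$.

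We say that the graph is *identifiable* in a class of populations if two different graphs, each paired with any population in the class, never give the same law of $X$.

**Theorem 1.** *Let $1\le p<\infty$.*

1. *For smooth populations of cautious agents, the graph is identifiable if and only if $p$ is not an even integer.*
2. *For smooth populations of neutral agents, it is identifiable if and only if $p\neq2$.*

*In the non-identifiable cases, any law of $X$ that arises on one graph arises on every graph. Moreover, for every $\varepsilon>0$, it arises on a graph where a $1-\varepsilon$ fraction of the responding agents have desirability above $1-\varepsilon$, and on another where a $1-\varepsilon$ fraction have desirability below $\varepsilon$.*

### 3.1 From Beliefs to Efforts

Although (1) has no closed-form solution, its inverse does. For $p>1$ and $e\ne0$, let

$$\Psi(e)=\nabla\big(R+\log\mathsf{Cost}\big)(e)=\nabla R(e)+\frac{c\circ e^{\langle p-1\rangle}}{P(e)} .$$

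**Lemma 1.** *Let $p>1$ and $\alpha=1$, and let the agent be cautious or neutral. Then $\Psi$ is a bijection from $\mathbb R^d\setminus\{0\}$ to $\mathbb R^d\setminus K$, and the unique best response to $z$ is $\Psi^{-1}(z)$. Near every $e$ with no zero coordinate, $\Psi$ is $C^\infty$ and $\det D\Psi<0$. The same holds near every $e\ne0$ if $p=2$, or if $p$ is even and the agent is cautious.*

The proof is in Appendix A.1. Since $\Psi$ is a bijection, every change can be rationalized on every graph. Some restriction on the distribution of beliefs is therefore necessary. Under smoothness, the hyperplanes $H_f$ become visible.

**Lemma 2.** *Consider a smooth population that is cautious with $p$ not an even integer, or neutral with $p\ne2$.*

1. *Let $p>1$. The law of $X$ has a positive $C^\infty$ density near a point $x\neq0$ if and only if $x\notin H_1\cup\dots\cup H_d$.*
2. *Let $p=1$. A line through the origin contains $X\ne0$ with positive probability if and only if it is spanned by one of the vectors $\mathbb C^\top\mathbf 1_f$.*

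The proof is in Appendix A.2. Roughly, the density at distance $t$ from $H_f$ is a smooth term plus a positive multiple of $|t|^{p-2}$. For $p<2$, it blows up. For neutral agents with $p>2$, it vanishes at $t=0$. Caution fills in this zero and leaves only the non-smoothness of $|t|^{p-2}$, which disappears when $p$ is even.

### 3.2 From Hyperplanes to the Graph

It remains to decide which hyperplane belongs to which feature.

**Lemma 3** ([17])**.** *If a permutation $\pi$ satisfies $b^{\pi(f)}_f\ne0$ for all $f$, then $\pi$ is the identity.*

*Proof.* Whenever $\pi(f)\ne f$, the graph contains the edge $f\to\pi(f)$. A nontrivial cycle of $\pi$ would thus be a directed cycle. ∎

*Proof of Theorem 1.* In the cases of Lemma 2, the law of $X$ determines the unordered set $\{H_1,\dots,H_d\}$. For $p=1$, take the spans of $d-1$ of the $d$ lines. If another graph $A'$ gives the same set, each column $\mathbf 1_f-A'_{\cdot f}$ is a multiple of $b^{\pi(f)}$ for some permutation $\pi$. The $f$-th entry of this column is $1$, so Lemma 3 gives $\pi=\mathrm{id}$ and $A'=A$.

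In the remaining cases, $\Psi$ is a diffeomorphism by Lemma 1. Fix any graph $A'$ and put $B=(I-A')^\top\mathbb C^\top$. Keep every agent's type, and replace each responding agent's belief $z$ by $\Psi(B\Psi^{-1}(z))$. This map is a diffeomorphism of $\mathbb R^d\setminus K$. By the implicit function theorem, it and its inverse depend smoothly on $(c,T)$, so the new population is smooth. An agent who exerted $e$ now exerts $Be$. On $A'$, this produces the same change $\mathbb C^\top e$ as before.

Finally, let $A'$ consist of a single edge of weight $w$ from some $u\in\mathcal U$ to some $f\in\mathcal D$. The implied effort per unit of shortfall agrees with $X$, except that its $f$-th coordinate is $X_f-wX_u$. Among responding agents $X$ has a density, so $X_u\ne0$ almost surely, and $\beta_{A'}(X)\to1$ as $w\to\infty$. Reversing the edge gives $\beta_{A'}(X)\to0$. ∎

**Remark 1.** The construction preserves every agent's entire record, so initial features and classification outcomes do not help the principal. It also applies when agents know the true graph, since on any graph each $(z,\Sigma)$ comes from some Gaussian prior over the classifier.

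## 4 The Finite-Sample Setting

We now fix $1<p<2$, set $q=p/(p-1)$, and suppose that the principal observes $n$ independent agents. Fix also $L\ge2$. All constants below, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$ and $L$.

For $1\le s<d$, let $\mathcal G(s,L)$ be the set of graphs with in-degree at most $s$ and with $\|\mathbb C\|,\|I-A\|\le L$. Define

$$m=s\log(3d/s),\qquad r_n=(m/n)^{1/(p-1)} .$$

**Definition 3 ($L$-dispersed population).** Beliefs have the form $z=\bar z+g$, where $g\sim\mathcal N(0,I)$ is independent of the type $(\bar z,c,T)$. The law of the type is arbitrary, subject to the following:

- For every $f$, we have $\mathbb E|\bar z_f|^{2q}\le L$ and $c_f\in[1/L,L]$.
- Each agent has either $T=0$, or both $\|T\|\le L$ and $\|T\|\,\|T^{-1}\|\le L$.

The unit variance of $g$ fixes the units of the score. Biases, costs and risk attitudes may be arbitrarily dependent, both on each other and across features. In particular, hidden traits may confound all the efforts at once.

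### 4.1 Bunching of Best Responses

Let $\xi=dX$. The next lemma shows that the true hyperplanes attract much more mass than any others.

**Lemma 4.** *There are constants $\kappa_0,\gamma>0$ and $C_0\ge1$ such that the following hold for every graph in $\mathcal G(s,L)$ and every $L$-dispersed population.*

1. *For every $f$ and every $0<\varepsilon\le1$,*
$$\mathbb P\big[\,0<\|\xi\|\le C_0\sqrt d,\ |(b^f)^\top\xi|\le\varepsilon\,\big]\ge\kappa_0\,\varepsilon^{p-1}.$$
2. *If $\|b\|\ge1$ and $b$ is at distance at least $\eta>0$ from every line $\mathbb Rb^f$, then for every $\varepsilon>0$,*
$$\mathbb P\big[\,\xi\ne0,\ |b^\top\xi|\le\varepsilon\,\big]\le C_0\,\varepsilon^{p-1}(\varepsilon/\eta)^\gamma .$$

The proof is in Appendix B.1. The lemma says that tilting a slab by a large constant multiple of its width already removes most of its mass, in any dimension.

### 4.2 An Optimal Estimator

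The estimator knows $p$, $L$ and $s$. Choose a constant $M\ge1$ with $4C_0(4/M)^\gamma\le\kappa_0/24$, and set

$$M_1=2LM,\qquad \varepsilon_j=\frac{2^{-j}}{13L^2M},\qquad t_j=\frac{\kappa_0\,n\,\varepsilon_j^{p-1}}4 .$$

Let $J$ be the largest $j$ with $t_j\ge C_1m$, where $C_1$ is a large constant.

The grid $\Lambda_j(f)$ consists of the vectors $b$ with $b_f=1$ and at most $s$ other nonzero entries, each a multiple of $\varepsilon_j/(C_0\sqrt d)$. Call $b$ *$j$-heavy* if at least $t_j$ responding agents satisfy $|b^\top\xi|\le3\varepsilon_j$.

1. **Cluster.** List the $0$-heavy vectors of norm at most $2L$ in $\bigcup_f\Lambda_0(f)$. Put two of them in the same cluster when the sine of their angle is at most $1/(2L^2)$.
2. **Match.** Join a feature $f$ to each cluster that contains a vector of $\Lambda_0(f)$, and find a perfect matching. Let $\hat b^f$ be such a vector from the cluster matched to $f$.
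3. **Refine.** For $j=1,\dots,J$, replace each $\hat b^f$ by any $j$-heavy vector of $\Lambda_j(f)$ within distance $3M_1\varepsilon_j$ of it.

The output is the matrix with columns $\hat A_{\cdot f}=\mathbf 1_f-\hat b^f$, or zero if a step fails.

**Theorem 2.** *There is a constant $C$ with the following property. For $n\ge Cm$, every graph in $\mathcal G(s,L)$ and every $L$-dispersed population, with probability at least $1-\exp(-m)$,*

$$\max_f\|\hat A_{\cdot f}-A_{\cdot f}\|\le C\,r_n .$$

*The estimator uses $\exp(O(m))\,n\log n$ arithmetic operations, which is polynomial for fixed $s$.*

The proof is in Appendix B.2. An audit follows.

**Corollary 1.** *Suppose in addition that out-degrees are at most $s'$. Then, with the same probability, some audit has error $O(\sqrt{s'}\,r_n)$. For fixed $s$, such an audit can be computed in polynomial time.*

*Proof.* Pick any graph $\tilde A$ with out-degrees at most $s'$ whose columns are within $Cr_n$ of those of $\hat A$. The true graph is one candidate. The matrix $\tilde A-A$ has columns of norm at most $2Cr_n$ and at most $2s'$ nonzero entries per row. Applying Cauchy–Schwarz in each column gives

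$$\|(\tilde A-A)^\top x\|\le2Cr_n\sqrt{2s'}\,\|x\| .$$

For $e=(I-A)^\top x$ we have $\|x\|\le L\|e\|$. Changing $e$ by a vector $v$ changes $\|e_{\mathcal D}\|/\|e\|$ by at most $2\|v\|/\|e\|$. Hence $\hat\beta=\beta_{\tilde A}$ has the stated error.

For fixed $s$, we can instead obtain $\tilde A$ by zeroing the entries of $\hat A$ of size at most $Cr_n$. Only true edges remain, and the column error is at most $(1+\sqrt s)Cr_n$. ∎

**Remark 2 (Measurement error).** Suppose the principal knows who responded, but each coordinate of $\xi$ is recorded with an arbitrary error of size at most $\varepsilon'$. This moves each tested $b^\top\xi$ by at most $2L\sqrt{s+1}\,\varepsilon'$. The proof leaves a margin of $\varepsilon_j$ on both sides of the test. So if $2L\sqrt{s+1}\,\varepsilon'\le\varepsilon_0$, stopping before the margin is exceeded gives column error $O(r_n+\sqrt s\,\varepsilon')$.

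### 4.3 A Matching Lower Bound

**Theorem 3.** *There is a constant $\kappa>0$ with the following property. Let $n\ge m$, fix any partition $(\mathcal D,\mathcal U)$, and let the agents be neutral, with $c=\mathbf 1$ and $z\sim\mathcal N(0,I)$. For every estimator there is a graph in $\mathcal G(s,2)$, with out-degrees at most one, on which*

$$\max_f\|\hat A_{\cdot f}-A_{\cdot f}\|\ge\kappa\, r_n$$

*with probability at least $1/2$. The same statement holds for the error of every audit.*

The proof is in Appendix B.3. The minimax error for the graph is therefore of order $r_n$ for all $d$ and $s$. The same holds for audits when out-degrees are bounded. The lower bound uses a population that the principal knows completely, so in the worst case private costs, biases and risk attitudes cost her only a constant factor.

## 5 Discussion

We asked whether desirable effort can be verified without knowing the causal graph. For cautious agents with smoothly distributed beliefs, it can unless the cost exponent is an even integer. The exceptions include the $\ell_2$ cost used in the case study of [5], so in that setting the principal needs outside causal knowledge or stronger assumptions on beliefs. For $1<p<2$, one deployment yields an audit whose error decays faster than $1/n$. Imperfect knowledge of the classifier can lower desirability, as [5] observe, but the resulting disagreement among agents can also make desirability measurable.

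Several questions remain open. For $p>2$ we prove identifiability but give no rate. Our audit bounds differ by a factor $\sqrt{s'}$ when out-degrees are large, and our estimator takes exponential time on dense graphs. We also assume that all features are observed and that agents solve (1) exactly. Priors over the edge weights generally lead to a different program, which we do not cover.

## A Proofs for the Infinite-Sample Setting

Throughout the appendices, we take $\alpha=1$ and write $N=\mathsf{Cost}$.

### A.1 Proof of Lemma 1

Let $z\notin K$. By scaling, program (1) is strictly feasible, and its constraint is active at any optimum. The KKT condition says that $z-\nabla R(e)$ is a positive multiple of a subgradient of $N$ at $e$. Taking the inner product with $e$ shows that the multiple is $1/N(e)$. Hence, for all $p\ge1$,

$$e\text{ is a best response to }z\iff e\ne0\ \text{ and }\ z\in\nabla R(e)+\partial N(e)/N(e). \tag{2}$$

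For the reverse implication, note that the right side gives $z^\top e-R(e)=1$, and so also $z\notin K$. For $p>1$, the norm $N$ is differentiable away from zero and strictly convex. The optimum is then unique, and (2) says that $\Psi$ is the claimed bijection.

Let $y=c\circ e^{\langle p-1\rangle}$ and $a=y/P$, so that $a^\top e=1$. At the points listed in the lemma, $N$ is smooth and

$$D\Psi=\nabla^2R+\frac{p-1}{P}\operatorname{diag}\big(c_f|e_f|^{p-2}\big)-p\,aa^\top=Q-aa^\top, \tag{3}$$

where $Q=\nabla^2R+\nabla^2N/N$. Both summands of $Q$ are positive semidefinite and annihilate $e$.

We claim that $\ker Q=\mathbb Re$. For a cautious agent, this already holds for $\nabla^2R$. In the other listed cases, all the weights $c_f|e_f|^{p-2}$ are positive, and

$$\frac{v^\top\nabla^2N\,v}{N}=(p-1)\Big(\frac1P\sum_fc_f|e_f|^{p-2}v_f^2-(a^\top v)^2\Big).$$

By Cauchy–Schwarz, this vanishes only for $v\in\mathbb Re$.

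Suppose $D\Psi\,v=0$. Multiplying by $e^\top$ gives $a^\top v=0$. Then $Qv=0$, so $v\in\mathbb Re$, and hence $v=0$. Thus $D\Psi$ is nonsingular. It has at most one negative eigenvalue, since $Q\succeq0$, and at least one, since $e^\top D\Psi\,e=-1$. Its determinant is therefore negative. The argument also applies when $d=1$. ∎

### A.2 Proof of Lemma 2

Since $X=\mathbb C^\top e$, it suffices to prove the statements for $e$, with coordinate hyperplanes and coordinate axes.

**The case $p>1$.** Off the coordinate hyperplanes, Lemma 1 shows that $e$ has the density

$$\mu(e)=\mathbb E_\vartheta\big[-\rho_\vartheta(\Psi_\vartheta(e))\det D\Psi_\vartheta(e)\big]. \tag{4}$$

It is positive, and it is smooth because the type space is compact.

The points near which a positive smooth density exists form an open set. It therefore suffices to rule out points $e^0$ with exactly one zero coordinate, say the first. Let $e=e^0+t\mathbf 1_1$ and $\tau=t^{\langle p-1\rangle}$, so that $|t|^p=t\tau$.

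The vector $\Psi(e)$ is a smooth function of $(t,\tau)$. So is the matrix (3), apart from the single term $(p-1)c_1|t|^{p-2}/P$ in its first diagonal entry. Expanding the determinant in that term gives

$$\mu(e^0+t\mathbf 1_1)=F(t,\tau)+|t|^{p-2}\,G(t,\tau)\qquad(t\ne0),$$

where $F$ and $G$ are smooth near $(0,0)$.

At $(0,0)$, the complementary minor is the Jacobian determinant of the problem with feature $1$ removed. By Lemma 1, it is negative for *every* type. Averaging over types thus causes no cancellation, and $G(0,0)>0$. There are three cases.

- If $p<2$, the density is unbounded near $e^0$.
- If $p>2$ and the agents are neutral, the first row of (3) tends to zero with $t$. So does the density.
- If $p>2$ and the agents are cautious, we use $F(t,\tau)-F(t,0)=O(|t|^{p-1})$ to get
$$\mu(e^0+t\mathbf 1_1)-F(t,0)=\big(G(0,0)+o(1)\big)|t|^{p-2}.$$
If $\mu$ extended smoothly, the left side would be smooth in $t$. By Taylor's theorem, $p-2$ would then be an even integer.

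In each case, no positive smooth density exists near $e^0$.

**The case $p=1$.** Fix a type and a feature $f$. Consider the beliefs

$$z=\nabla R(\mathbf 1_f)+\frac{y}{c_ft},\qquad t>0,\quad y_f=c_f,\quad |y_i|<c_i\ \text{ for } i\ne f .$$

They form a nonempty open set. By (2), $t\mathbf 1_f$ is a best response to such a belief. It is the only one: every feasible $e$ satisfies $N(e)\ge y^\top e\ge c_ft$, and the first inequality is strict off the axis. So each axis has positive probability.

Now let $v$ have nonzero coordinates $f$ and $i$. If a best response lies on $\mathbb Rv$, then by (2) one of the two vectors $y=z-\nabla R(\pm v)$ satisfies $|y_f|/c_f=|y_i|/c_i$. For each type, this event has probability zero. ∎

## B Proofs for the Finite-Sample Setting

### B.1 Proof of Lemma 4

Write $|v|_r=d^{-1/r}\|v\|_r$, which is nondecreasing in $r$. Recall that $q>2$ and $(p-1)(q-1)=1$.

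Let $\tilde e$ be the maximizer of $z^\top e-R(e)-P(e)/p$. It is the gradient of a differentiable convex function of $z$, so it is continuous and monotone in $z$. Its optimality condition is

$$z=y+k,\qquad y=c\circ\tilde e^{\langle p-1\rangle},\qquad k\in\partial R(\tilde e)\subseteq K. \tag{5}$$

In particular, $\|k\|\le L$. The agent responds exactly when $\tilde e\ne0$. In that case $\Psi(\tilde e/P(\tilde e))=z$, so her best response is $\tilde e/P(\tilde e)$. Therefore

$$\xi=\mathbb C^\top\zeta,\qquad \zeta=\tilde e/\lambda^q,\qquad \lambda=\big(P(\tilde e)/d\big)^{1/q}\asymp|y|_q .$$

#### Part 1

Consider the event

$$\|z_{-f}\|_q\ge L+\tfrac12d^{1/q},\qquad\|z_{-f}\|_{2q}\le C'd^{1/(2q)},\qquad|\bar z_f|\le C' .$$

Given the type, the $|z_i|$ are independent and stochastically dominate the $|g_i|$. So the first condition has probability at least $\mathbb P[\|g_{-f}\|_q\ge L+\frac12d^{1/q}]$. This is positive for each $d\ge2$ and tends to $1$ as $d\to\infty$, so it is bounded below by a constant. By Markov's inequality, the whole event has probability $\gtrsim1$ once the constant $C'$ is large.

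Condition on a type and on $g_{-f}$ in this event, and let $0<\theta\le1$. The coordinate $y_f$ is continuous and nondecreasing in $z_f$, and $|y_f-z_f|\le L$. Hence $\{z_f:|y_f|\le\theta\}$ is an interval inside $[-L-1,L+1]$. Let $\Delta$ denote differences between its endpoints. By (5) and the monotonicity of subgradients,

$$\Delta z_f\,\Delta\tilde e_f=\langle\Delta y,\Delta\tilde e\rangle+\langle\Delta k,\Delta\tilde e\rangle\ge\Delta y_f\,\Delta\tilde e_f .$$

The interval thus has length at least $2\theta$, and $z_f$ falls in it with probability $\gtrsim\theta$.

When it does, we have $|y|_q\ge1/2$ and $|y|_{2q}\lesssim1$. It follows that $\lambda\gtrsim1$ and $\|\tilde e\|\lesssim\sqrt d\,|y|_{2q}^{q-1}\lesssim\sqrt d$. So $0<\|\xi\|\lesssim\sqrt d$ and $|(b^f)^\top\xi|=|\zeta_f|\lesssim\theta^{q-1}$. Taking $\theta$ to be a small constant multiple of $\varepsilon^{p-1}$ proves Part 1.

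#### Part 2

Let $\gamma=\min(p-1,2-p)/3$. We show that, for every unit vector $u$ at distance $\eta>0$ from the nearest coordinate axis,

$$\mathbb P[\zeta\neq0,\ |u^\top\zeta|\le\varepsilon]\lesssim\varepsilon^{p-1}(\varepsilon/\eta)^\gamma . \tag{6}$$

Part 2 follows by taking $u=\mathbb Cb/\|\mathbb Cb\|$, since $\mathbb Cb^f=\mathbf 1_f$ and $\|\mathbb Cv\|\ge\|v\|/L$ for all $v$.

**Step 1: Fixing the scale.** For $\sigma\in2^{\mathbb Z}$, let $\Gamma_\sigma=\{\sigma/2<\lambda\le\sigma\}$ and $\bar\sigma=\max(1,\sigma)$. On $\Gamma_\sigma$, put $a=\tilde e/\sigma^{q-1}$. Then

$$y=\sigma\,c\circ a^{\langle p-1\rangle},\qquad|u^\top a|\le\sigma|u^\top\zeta|,\qquad P(a)>2^{-q}d .$$

The last inequality gives $\|a\|\gtrsim1$. Define the measure $\nu=\bar\sigma^2\,\mathbb P(\,\cdot\,\cap\Gamma_\sigma)$.

We will use the following *section bound*. Let $V$ be a subspace of dimension one or two. Suppose that, for every type, an event $E\subseteq\Gamma_\sigma$ meets each translate of $V$ in a set of beliefs of Lebesgue measure at most $\bar\sigma^2\ell$. Then $\nu(E)\lesssim\ell$.

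To see this, split $g=g_V+g_\perp$ and put $W=1+|\bar z+g_\perp|_{2q}$. Since $2q>4$, we have $\mathbb EW^4\lesssim1$. On $\Gamma_\sigma$,

$$\bar\sigma\le1+2\lambda\lesssim(1+\|g_V\|)\,W .$$

The Gaussian density of $g_V$ on this event is therefore $\lesssim(1+\|g_V\|)^{-4}\lesssim\bar\sigma^{-4}W^4$, and Fubini's theorem gives the bound. Taking $V=\{0\}$ and using Markov's inequality shows in the same way that $\nu$ has total mass $\lesssim1$.

**Step 2: Strong monotonicity.** Fix a type and two beliefs in $\Gamma_\sigma$, with associated vectors $a$ and $a^\dagger$. Let $\Delta$ denote differences, and let

$$G=\langle\Delta z,\Delta a\rangle=\sum_f\Delta y_f\,\Delta a_f+\langle\Delta k,\Delta a\rangle .$$

For real $t$, we have $|t^{\langle p-1\rangle}-1|\le2|t-1|$. By homogeneity,

$$|a_f|^{2-p}(\Delta y_f)^2\le2L\sigma\,\Delta y_f\,\Delta a_f .$$

If $T\neq0$, then $k=T\omega$ with $\omega=Ta/\|Ta\|$, and

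$$\langle\Delta k,\Delta a\rangle=\tfrac12\big(\|Ta\|+\|Ta^\dagger\|\big)\|\Delta\omega\|^2\ge\frac{\|a\|}{2L^2}\|\Delta k\|^2 .$$

If $T=0$, then $\Delta k=0$. Since $\Delta z=\Delta y+\Delta k$, in both cases we obtain

$$\|\Delta k\|^2+\sum_f\min(1,|a_f|)^{2-p}(\Delta z_f)^2\lesssim\bar\sigma G. \tag{7}$$

**Step 3: One and two constraints.** For a unit vector $v$ and $0<\varepsilon\le t\le1$, define the following subsets of $\Gamma_\sigma$:

$$S_f(t)=\{|a_f|\le t\},\qquad F_v(\varepsilon,t)=\Big\{|v^\top a|\le\varepsilon,\ \sum_{f:|a_f|>t}v_f^2\ge\tfrac14\Big\}.$$

If two beliefs in $F_v(\varepsilon,t)$ differ by $\tau v$, then $G\le2\varepsilon|\tau|$, and (7) gives $|\tau|\lesssim\bar\sigma\varepsilon t^{p-2}$. By the section bound,

$$\nu\big(F_v(\varepsilon,t)\big)\lesssim\varepsilon\,t^{p-2}. \tag{8}$$

Call $F_v(t,t)$ a *$t$-pin in direction $v$*, and call $S_f(t)$ a *$t$-pin in direction $\mathbf 1_f$*. Suppose two beliefs lie in the same $t$-pin, and $\Delta z$ agrees with $\tau v$ on the support of its direction $v$. Then

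$$|\tau|\lesssim\bar\sigma t^{p-1}+\sqrt{\bar\sigma G\,t^{p-2}} . \tag{9}$$

For $F_v(t,t)$, this is immediate from (7). For $S_f(t)$, it follows from (7) and $|\tau|\le|\Delta y_f|+\|\Delta k\|$.

Let $E$ be a $t$-pin and $E'$ a $t'$-pin, in directions $v$ and $v'$ with disjoint supports. We claim that

$$\nu(E)\lesssim t^{p-1},\qquad\nu(E\cap E')\lesssim(tt')^{p-1}. \tag{10}$$

If two beliefs in $E$ differ by $\tau v$, then $G\le2t|\tau|$, and (9) gives $|\tau|\lesssim\bar\sigma t^{p-1}$. This proves the first bound.

For the second, assume by symmetry that $t\le t'$. Take two beliefs in $E\cap E'$ that differ by $\tau v+\tau'v'$. By (9),

$$G\le2t|\tau|+2t'|\tau'|\lesssim\bar\sigma t'^{\,p}+\sqrt{\bar\sigma G\,t'^{\,p}} .$$

So $G\lesssim\bar\sigma t'^{\,p}$, and (9) gives $|\tau'|\lesssim\bar\sigma t'^{\,p-1}$. Each planar section of $E\cap E'$ thus has extent $\lesssim\bar\sigma t'^{\,p-1}$ along $v'$, and its slices along $v$ have length $\lesssim\bar\sigma t^{p-1}$. The section bound proves (10).

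For any unit vector $v$ and $t'\le1$, the indicator of $\{|v^\top a|\le t'\}$ on $\Gamma_\sigma$ is at most

$$\mathbb I[F_v(t',t')]+\tfrac43\sum_iv_i^2\,\mathbb I[S_i(t')] .$$

So (10) yields

$$\nu(|v^\top a|\le t')\lesssim t'^{\,p-1},\qquad \nu\big(S_f(t)\cap\{|v^\top a|\le t'\}\big)\lesssim(tt')^{p-1}\ \text{ if }v_f=0. \tag{11}$$

Both bounds also hold for $t'>1$, by dropping the constraint on $v^\top a$.

**Step 4: Conclusion.** We show that, for all $\varepsilon>0$,

$$\nu(|u^\top a|\le\varepsilon)\lesssim\varepsilon^{p-1}(\varepsilon/\eta)^\gamma. \tag{12}$$

For $\varepsilon>\eta$, this follows from (11). Otherwise, let $t=\varepsilon^{2/3}\eta^{1/3}\in[\varepsilon,1]$ and $Z=\{f:|a_f|\le t\}$. If $|u^\top a|\le\varepsilon$ and $F_u(\varepsilon,t)$ fails, then $\sum_{f\in Z}u_f^2>3/4$. We bound the measure of this remaining event in two cases.

- Suppose that $u_f^2\le1/2$ for all $f$. Then the sum of $u_f^2u_i^2$ over ordered pairs $f\neq i$ in $Z$ exceeds $3/16$. By (10) and Markov's inequality, the event has measure $\lesssim t^{2(p-1)}$.
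- Suppose that $u_f^2>1/2$ for some $f$. Then $f\in Z$. Write $u=u_f\mathbf 1_f+\eta v$, where $v$ is a unit vector with $v_f=0$. We get $|v^\top a|\le2t/\eta$, so by (11) the event has measure $\lesssim(t^2/\eta)^{p-1}$.

Together with (8) and $\eta\le1$, this gives

$$\nu(|u^\top a|\le\varepsilon)\lesssim\varepsilon t^{p-2}+(t^2/\eta)^{p-1}=\varepsilon^{p-1}\big[(\varepsilon/\eta)^{(2-p)/3}+(\varepsilon/\eta)^{(p-1)/3}\big],$$

which proves (12).

Finally, apply (12) with $\sigma\varepsilon$ on each $\Gamma_\sigma$, and sum over $\sigma$. This gives (6) with the extra factor $\sum_\sigma\bar\sigma^{-2}\sigma^{p-1+\gamma}$. The sum is finite because $0<p-1+\gamma<2$. ∎

### B.2 Proof of Theorem 2

**Each grid contains a good vector.** Fix $f$ and $j$. Round each entry of $b^f$, other than the $f$-th, to an adjacent grid value, independently and without bias. Zero entries stay zero. The result $b$ lies in $\Lambda_j(f)$, and $\|b-b^f\|\le\varepsilon_j$.

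For any fixed $\xi$ with $\|\xi\|\le C_0\sqrt d$, the variance of $(b-b^f)^\top\xi$ is at most $\varepsilon_j^2/4$. By Chebyshev's inequality, this quantity is at most $\varepsilon_j$ in size with probability at least $3/4$. Averaging over the event in Part 1 of Lemma 4 shows that some fixed rounding $b$ satisfies

$$\mathbb P[\xi\ne0,\ |b^\top\xi|\le2\varepsilon_j]\ge\tfrac34\kappa_0\varepsilon_j^{p-1}=3t_j/n .$$

Call this vector *good*. By a Chernoff bound, it is $j$-heavy except with probability $\exp(-t_j/2)$.

**Bad vectors are not heavy.** Call a level-$j$ grid vector *bad* if it is at distance at least $M\varepsilon_j$ from every line $\mathbb Rb^i$. By Part 2 of Lemma 4 and the choice of $M$, the expected number of responding agents with $|b^\top\xi|\le4\varepsilon_j$ is then at most $t_j/6$. By a Chernoff bound, a bad vector is $j$-heavy with probability at most $\exp(-t_j/2)$.

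At level $0$, we take a union bound over all grid vectors of norm at most $2L$. At level $j\ge1$, we take it over all $f$ and all vectors of $\Lambda_j(f)$ within $5M_1\varepsilon_j$ of $b^f$. In both cases, the radius is $O(\sqrt d)$ grid spacings. By a volume bound, the number of vectors at each level is at most

$$d\binom{d-1}{s}\Big(O\big(\sqrt{d/s}\big)\Big)^s=\exp(O(m)).$$

We have $t_j\ge2^{(p-1)(J-j)}C_1m$ for $j\le J$. For large $C_1$, the total failure probability is thus at most $\exp(-m)$. Assume from now on that no failure occurs.

**Clustering and matching.** For $i\ne f$, the distance from $b^f$ to $\mathbb Rb^i$ is at least $1/L$, and $\|b^f\|\le L$. So the sine of the angle between two true lines is at least $1/L^2$.

Every listed vector has norm at least $1$ and lies within $M\varepsilon_0=1/(13L^2)$ of a true line. The sine of the angle is a metric on lines, so there is at most one cluster per true line, and no cluster mixes two lines. The good vectors show that all $d$ clusters occur, and that matching each $f$ to the cluster of $\mathbb Rb^f$ is allowed.

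If the cluster of $\mathbb Rb^i$ contains a vector of $\Lambda_0(f)$, then $b^i_f\ne0$, because $M\varepsilon_0<1$. By Lemma 3, the correct matching is the only perfect matching.

If $b_f=1$ and $\|b-tb^f\|\le\eta$, then $|t-1|\le\eta$, and hence

$$\|b-b^f\|\le2L\eta. \tag{13}$$

After the matching step, we therefore have $\|\hat b^f-b^f\|\le M_1\varepsilon_0$.

**Refinement.** Suppose that the error before level $j$ is at most $M_1\varepsilon_{j-1}=2M_1\varepsilon_j$. The good vector is then an admissible choice. Any admissible choice is within $5M_1\varepsilon_j$ of $b^f$ and is $j$-heavy, so it is within $M\varepsilon_j$ of a true line. That line is $\mathbb Rb^f$, since $6M_1\varepsilon_0<1/L$. By (13), the new error is at most $M_1\varepsilon_j$.

The final error is at most $M_1\varepsilon_J$, and $t_{J+1}<C_1m$ gives $\varepsilon_J\lesssim r_n$. There are $O(\log n)$ levels, and each tests $\exp(O(m))$ vectors against $n$ agents. ∎

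### B.3 Proof of Theorem 3

Let $I_0$ be the larger of $\mathcal D$ and $\mathcal U$, and let $f$ be a feature outside it. For an $s$-sparse vector $w$ supported on $I_0$ with $\|w\|\le1/4$, let $A^w$ have an edge $i\to f$ of weight $w_i$ whenever $w_i\ne0$, and no other edges. These graphs lie in $\mathcal G(s,2)$ and have out-degrees at most one. On $A^w$, we observe $X=e+(w^\top e)\mathbf 1_f$. Let $\mathbb P_w$ denote its law.

**A divergence bound.** Let $v=w-w'$. We show that

$$\mathrm{KL}(\mathbb P_w\,\|\,\mathbb P_{w'})\lesssim\|v\|^{p-1}. \tag{14}$$

Here $\tilde e=z^{\langle q-1\rangle}$ and $e=\tilde e/P(\tilde e)$. By (3), (4) and the matrix determinant lemma, the density of $e$ is

$$\mu(e)\propto\exp\big(-\|\Psi(e)\|^2/2\big)\,P(e)^{-d}\prod_i|e_i|^{p-2}.$$

The map from $e$ to $X$ preserves volume. The divergence therefore equals $\mathbb E\log(\mu(e)/\mu(e'))$, where $e'=e+(v^\top e)\mathbf 1_f$. Put

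$$\Delta=v^\top\tilde e,\qquad\tilde e'=\tilde e+\Delta\mathbf 1_f,\qquad z'=(\tilde e')^{\langle p-1\rangle},\qquad\theta=P(\tilde e')/P(\tilde e).$$

Then $\Psi(e')=z'/\theta$. Since $|\Delta|\le\|\tilde e\|/2\le\|\tilde e\|_p/2$, we have $\theta\in[1/4,9/4]$. Consequently,

$$\begin{aligned}\log\frac{\mu(e)}{\mu(e')}&=\frac{\|z'\|^2}{2\theta^2}-\frac{\|z\|^2}2+d\log\theta+(2-p)\log\Big|1+\frac\Delta{\tilde e_f}\Big|\\&\lesssim(d+\|z\|^2)\,|\theta-1|+\big|z_f'^{\,2}-z_f^2\big|+\log\Big(1+\frac{|\Delta|}{|z_f|^{q-1}}\Big).\end{aligned}$$

The variable $\Delta$ is independent of $z_f$, and $\mathbb E\Delta^2\lesssim\|v\|^2$. We bound the three terms in turn.

*First term.* The ratio $\theta$ depends only on $z/\|z\|$, so it is independent of $\|z\|$. The term thus has mean $2d\,\mathbb E|\theta-1|$. We have $P(\tilde e)=\|z\|_q^q\ge d^{1-q/2}\|z\|^q$ and $\mathbb E\|z\|^q\ge d^{q/2}$. Using independence again,

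$$d\,\mathbb E|\theta-1|\le\mathbb E|P(\tilde e')-P(\tilde e)|\le p\,\mathbb E\big[|\Delta|(|\tilde e_f|+|\Delta|)^{p-1}\big]\lesssim\|v\|.$$

*Second term.* Since $|z'_f-z_f|\le2|\Delta|^{p-1}$, its mean is $\lesssim\|v\|^{p-1}$.

*Third term.* Given $\Delta$, its mean is at most

$$\int_{\mathbb R}\log\big(1+|\Delta|\,|t|^{1-q}\big)\,dt=|\Delta|^{p-1}\int_{\mathbb R}\log\big(1+|t|^{1-q}\big)\,dt .$$

The last integral is finite because $q>2$. This proves (14).

**Packing.** We use the sparse Varshamov–Gilbert lemma [13]. For $1\le k\le d'/8$, it gives at least $(1+d'/(2k))^{k/8}$ vectors in $\{0,1\}^{d'}$ with exactly $k$ ones and pairwise Hamming distances at least $k/2$.

Apply it with $d'=|I_0|\ge d/2$ and $k=\min(s,\lfloor d'/8\rfloor)$, and normalize the vectors. If $d<16$, or if the guaranteed number of vectors is below $64$, then $m=O(1)$. In that case, use $64$ equally spaced multiples of one coordinate vector instead.

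Either way, we obtain a set $\mathcal W$ of $s$-sparse vectors in the unit ball, supported on $I_0$. Its pairwise distances are $\gtrsim1$, and it satisfies $|\mathcal W|\ge64$ and $\log|\mathcal W|\gtrsim m$.

Scale $\mathcal W$ by a small constant multiple of $r_n$. By (14), the divergence between any two of the resulting $n$-agent samples is at most $\frac14\log|\mathcal W|$. By Fano's inequality, any rule for guessing a uniformly random $w\in\mathcal W$ errs with probability at least

$$1-\frac14-\frac{\log2}{\log|\mathcal W|}>\frac12 .$$

An estimator whose error is below half the minimum distance identifies $w$. This proves the bound for the graph.

**Audits.** Given $w\neq w'$, let $x$ equal $v/\|v\|$ on $I_0$, let $x_f=1+w^\top v/\|v\|$, and let all other coordinates be zero. Under both graphs, the effort on $I_0$ has norm $1$. The effort on $f$ is $1$ under $A^w$ and $1+\|v\|$ under $A^{w'}$.

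As a function of the effort $t$ on $f$, the desirability is $t/\sqrt{1+t^2}$ if $f\in\mathcal D$, and $1/\sqrt{1+t^2}$ otherwise. On $[1,3/2]$, both functions have derivative at least $1/6$ in absolute value. Hence

$$\sup_{x\ne0}|\beta_{A^w}(x)-\beta_{A^{w'}}(x)|\ge\|w-w'\|/6 .$$

An audit whose error is below one twelfth of the minimum distance therefore also identifies $w$, and the same bound applies. ∎
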